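# Boundary Sets in Regular Grammar Inference Can Be Almost as Large as the Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

The version space algorithm of Parekh and Honavar infers a regular language by searching the partitions of the $m$-state maximal canonical automaton of a sample. There are $m^{(1-o(1))m}$ partitions, and the algorithm avoids listing them by storing two boundary sets $\mathcal S$ and $\mathcal G$. We study how much space this can save. The set $\mathcal S$ with which the algorithm halts does not depend on the queries. For a fixed target language, its worst-case size over structurally complete samples is $m^{(1-o(1))m}$ *if and only if* the number of target strings of length at most $n$ grows at least cubically. For linear and quadratic growth the worst-case size is at most $m^{(9/10+o(1))m}$ and $m^{(14/15+o(1))m}$ respectively. For every infinite target it is at least $m^{(1/4-o(1))m}$. If the target has exponential growth and a strongly connected minimal automaton, the size is $m^{(1-o(1))m}$ for *every* sample that uses each transition with positive frequency and meets a mild condition on accepting states. This gives the same lower bound on expected time and space for random-walk samples of such targets.

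## 1 Introduction

Pao and Carr [9] observed that a structurally complete sample of a regular language determines a finite lattice of automata that contains the target. Their method enumerates the lattice. Parekh and Honavar [10] replaced the enumeration by Mitchell's boundary sets [8], proved the resulting algorithm correct, and left its expected time and space complexity open. We show that one boundary set can be as large as the lattice, up to a factor $1-o(1)$ in the exponent, however the queries are chosen. We also identify exactly the targets for which this happens.

Section 1.1 fixes notation and Section 1.2 states the results. Section 2 constructs the large boundaries, and Section 3 treats targets of slow growth. Section 4 discusses earlier work and the limits of the results. The proofs are in the Appendix.

### 1.1 Automata, Samples and Partitions

Let $L$ be a fixed nonempty regular language. Let $M=(Q,\delta,\Sigma,q_0,F)$ be its minimal deterministic automaton with the dead state removed, and let $N=|Q|$. Asymptotic notation may depend on $L$. A *component* is a strongly connected component. A *loop* at a state is a nonempty string leading from that state to itself. The empty string is $\lambda$.

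If some state of $M$ has two outgoing transitions that stay in its component, then $L$ grows exponentially and we set $k=\infty$. Otherwise each component is a cycle or a single state with no internal transition. In that case $L$ has $\Theta(n^k)$ strings of length at most $n$, where $k$ is the largest number of cycles met by a path of $M$ (see [13]). We call $k$ the *degree* of $L$.

A finite sample $S^+\subseteq L$ is *structurally complete* if its strings use every transition of $M$ and end in every accepting state. Its *maximal canonical automaton* (MCA) consists of a root and a separate *branch* spelling each string. We call the states of the MCA *positions* and its transitions *edges*. The accepting positions are the ends of the strings.

Merging the cells of a partition $P$ of the positions gives a possibly nondeterministic automaton $M_P$. We regard $M_P$ as a multigraph with the same edges as the MCA. Write $P\preceq P'$ if $P$ refines $P'$; then $L(M_P)\subseteq L(M_{P'})$. With $m$ positions, the size of the lattice $\Omega$ of partitions is a Bell number, so $|\Omega|=m^{(1-o(1))m}$. A partition is *exact* if $L(M_P)=L$. Structural completeness guarantees that an exact partition exists.

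### 1.2 The Boundary Size Problem

The algorithm of [10] starts with the finest partition in $\mathcal S$ and the coarsest in $\mathcal G$, and asks membership queries. After a positive answer it deletes the members of $\mathcal G$ that reject the string. It replaces each rejecting member of $\mathcal S$ by its minimal generalizations that accept the string. It then drops members of $\mathcal S$ that lie below no member of $\mathcal G$ or above another member of $\mathcal S$. Negative answers are treated dually. The algorithm halts when all members of $\mathcal S$ and $\mathcal G$ are equivalent. We allow any rule for choosing queries.

**Lemma 1.** *When the algorithm halts, $\mathcal S$ is the set of minimal exact partitions and $\mathcal G$ is the set of maximal exact partitions.*

Let $s_L(m)$ be the largest size of the final $\mathcal S$ over structurally complete samples with at most $m$ positions. It is bounded if $L$ is finite.

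**Theorem 2.** *Let $L$ have degree $k$.*

*(a) If $3\le k\le\infty$, then $s_L(m)=m^{(1-o(1))m}$.*

*(b) If $k=2$, then $s_L(m)\le m^{(14/15+o(1))m}$. If $k=1$, then $s_L(m)\le m^{(9/10+o(1))m}$.*

*(c) If $k\ge1$, then $s_L(m)\ge m^{(1/4-o(1))m}$.*

Thus the boundary can have size $|\Omega|^{1-o(1)}$ for the target $a^*b^*c^*$ but not for $a^*b^*$.

For strongly connected targets of exponential growth, the worst case is also the usual case. Call a sample with $m$ positions *$c$-balanced* if it uses every transition of $M$ at least $cm$ times, contains a nonempty string ending in each accepting state, and contains $\lambda$ whenever $L$ does.

**Theorem 3.** *Let $M$ be strongly connected with $k=\infty$, and fix $c>0$. For every $c$-balanced sample with $m$ positions, the final $\mathcal S$ has $m^{(1-o(1))m}$ members. The $o(1)$ term is uniform over such samples.*

For example, fix a finite sample that meets the last two conditions. Add one string obtained from a long random walk in $M$ with fixed positive transition probabilities, completed by a shortest path to $F$. By the law of large numbers for Markov chains, the result is $c$-balanced with probability tending to one, for some $c>0$. The expected time and space of the algorithm are therefore at least $m^{(1-o(1))m}$. This applies to $(b+ab)^*$, the running example of [10]. It also applies to $\{a,b\}^*$ with a sample consisting of $\lambda$ and one uniformly random string.

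## 2 Boundaries of Nearly Maximal Size

By Lemma 1, it suffices to find many exact partitions no two of which have a common exact refinement. We assign addresses to almost all edges of the MCA, in $m^{(1-o(1))m}$ ways. A small automaton then makes each such edge necessary for accepting the strings that encode its address.

### 2.1 Test Strings

A *frame* consists of a component $C$ of $M$ that contains a cycle, a state $q_*\in C$, and nonempty strings $u,\alpha,v,v',\alpha',u'$. For $i,j\ge0$ put
$$X_i=u\alpha^iv,\qquad Z_j=v'\alpha'^{\,j}u'.$$
We require two properties.

- **(F1)** $\alpha$ is a loop at $\delta(q_0,u)$, and $X_0$ leads from $q_0$ to $q_*$. Also $\alpha'$ is a loop at $\delta(q_*,v')$, and $Z_0$ leads from $q_*$ into $F$.
- **(F2)** No $X_i$ is a prefix of another, and no $Z_j$ is a suffix of another.

For each transition $\tau$ of $C$, with letter $\sigma_\tau$, fix a loop $Y_\tau=Y'_\tau\sigma_\tau Y''_\tau$ at $q_*$ that traverses $\tau$ on the displayed letter. Take $Y'_\tau$ and $Y''_\tau$ nonempty.

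Fix positive integers $K,d,n$ and put $r=dn$. A *segment* is a path of $K$ edges in a branch along which $M$ stays in $C$. Its *route* is the corresponding path of $M$. A *bundle* is a set of $r^2$ segments with the same route.

Suppose some bundles are given, and no two of their segments share a position. The $\ell$th edges of the segments of one bundle form a *table of depth $\ell$*. Number the tables $0,\dots,T-1$. All edges of table $t$ correspond to one transition $\tau(t)$ of $M$.

For $0\le i,j<r$, the *test strings with address $(t,i,j)$* are
$$X_{2i'}\,Y_{\tau(t)}\,Z_{2j'}\qquad\text{where } i'\equiv t+Ti,\quad j'\equiv t+Tj \pmod{Tr}.$$
Each address has arbitrarily long test strings. The set $W$ of all test strings is described by the conditions $i'\equiv j'\equiv t\pmod T$. It is therefore a regular language that does not depend on $r$.

### 2.2 An Automaton That Reads Addresses

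We build an automaton $A$ in which each state has a *type* in $Q$. Transitions respect $\delta$ on types, the start state $\iota$ has type $q_0$, and accepting states have types in $F$. Any automaton typed in this way accepts only strings of $L$. All paths added below have new interior states.

1. **Background.** Take the product of $M$ with a deterministic automaton for the complement of $W$. Add a start state $\iota$ that copies the outgoing transitions of the old one. Duplicate each transition into an accepting state of type $q$ by a transition into a new state $f_q$. The only accepting states are now the $f_q$, and $\iota$ if $\lambda\in L$. This part accepts $L\setminus W$, with one accepting walk per string.

2. **Entrance.** Add a cycle spelling $\alpha^{2Tr}$, and a path spelling $u$ from $\iota$ to its base point. For each $(t,i)$, add a path spelling $v$ to a new state $\mathrm{in}(t,i)$. It starts at the point of the cycle reached from the base by $\alpha^{2(t+Ti)}$.

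3. **Exit.** Add a cycle spelling $\alpha'^{\,2Tr}$, and a path spelling $u'$ from its base to the appropriate $f_q$. For each $(t,j)$, add a path spelling $v'$ from a new state $\mathrm{out}(t,j)$. It ends at the point of the cycle from which $\alpha'^{\,2(t+Tj)}$ leads to the base.

4. **Grids.** For each bundle add *grid states* $(\ell;j,i)$, where $0\le\ell\le K$, $0\le i,j<r$ and $i\equiv j\pmod d$. The type is the state reached after $\ell$ steps of the route. For the table $t$ of depth $\ell$ in this bundle, add:
   - a path spelling $Y'_{\tau(t)}$ from $\mathrm{in}(t,i)$ to each grid state $(\ell-1;\cdot,i)$;
   - a path spelling $Y''_{\tau(t)}$ from each grid state $(\ell;j,\cdot)$ to $\mathrm{out}(t,j)$;
   - an *optional* transition on $\sigma_{\tau(t)}$ from each grid state of depth $\ell-1$ to each one of depth $\ell$.

Discard states that lie on no accepting walk. Transitions that are not optional are called *fixed*. Outside the background there are $O(Tr^2/d)$ fixed transitions. The size of the background is bounded in terms of $T$.

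A *labelling* maps the positions of the MCA to states of an automaton, preserving the start state, transitions and acceptance. It *covers* the transitions that are images of edges, and the accepting states that are images of accepting positions. Positions with equal labels form a partition, whose automaton is the covered subautomaton.

**Lemma 4.** *Let the MCA have at most $m$ positions, and let $A'$ be a typed automaton containing $A$. Suppose the positions outside the segments are labelled by states of $A'$ so that the following hold.*

- **(H1)** *Giving each segment position any grid state of its bundle and depth completes a labelling. Only segment edges are mapped to optional transitions. An edge that touches a segment without belonging to it is mapped outside $A$.*
- **(H2)** *All fixed transitions and all accepting states of $A$ are covered.*
- **(H3)** *Every accepting walk of $A'$ on a test string longer than $m$ uses only transitions of $A$.*

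*Then there are at least $(n^2/3)^{Tr^2}$ minimal exact partitions.*

### 2.3 Fitting the Automaton to a Sample

To satisfy (H2), the sample must be able to visit all parts of $A$. Choose a set of strings of a common length $h$, called *bridges*. Choose also a set of states of $A$, called *ports*, that have types in $C$ and include all grid states. The *hub* consists of:

- two copies $C^-$ and $C^+$ of $C$, with no accepting states;
- for each path in $C$ that spells a bridge, a new path with that label from its first state in $C^-$ to its last state in $C^+$;
- all type-respecting transitions from ports to $C^-$ and from $C^+$ to ports.

A walk that enters the hub must read a bridge before it can leave.

A *chunk* is a path of $h+K+2$ edges in a branch along which $M$ stays in $C$. Its first $h$ letters form its *guard*. Its edges numbered $h+2,\dots,h+K+1$ form its *core*. The chunk is *good* if its guard is a bridge.

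Any chunk can be labelled entirely in $C^-$. A good chunk has two further labellings that begin and end in $C^-$. Both cross to $C^+$ on the guard.

- It can *carry a segment*: step into a grid, spend the core there, and step to $C^-$.
- It can cover a prescribed transition between ports, provided the corresponding transition of $C$ occurs in its core. Wait in $C^+$, step to the first port, take the transition, and step to $C^-$.

**Lemma 5.** *Fix $\varepsilon,c>0$, $h$ and $K$, and let $m$ be large. Suppose we have edge-disjoint good chunks with at most $m$ edges in all. Suppose their cores contain at least $(1-\varepsilon)m$ edges, and each transition of $C$ occurs in at least $cm$ cores. Then $d$, $n$ and the bundles can be chosen with $T=O(1)$, $r=\Theta(\sqrt m)$ and*
$$(n^2/3)^{Tr^2}\ge m^{(1-2\varepsilon-o(1))m},$$
*so that the chunks carry all segments and cover all fixed transitions between ports.*

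**Example.** For $L=a^*b^*c^*$ we may take $X_i=a^{i+1}b$, $Y_\tau=b^3$ and $Z_j=b^2c^{j+2}$. The test strings have the form $a^{2i+1}b^6c^{2j+2}$. Almost all of the sample is a single string $a^2b^pc^3$. A test string uses its block of $a$'s and its block of $c$'s to single out one of the $b$-edges of this string.

## 3 Targets of Slow Growth

The example needs one cycle for the addressed edges and one on each side for the addresses. If $k\le2$, a walk through a cycle is almost periodic on at least one side. This limits how many merges can be useful within a small region.

**Lemma 6.** *Let $k\le2$ and $|S^+|\le R$, and let $P$ be a minimal exact partition. Let $X$ be a set of at least two cells, each reachable from every other by a walk of length at most $\gamma$ in $M_P$. Then $X$ contains $O(R\gamma^4)$ cells that are not singletons.*

A standard ball-growing argument [7, 12] divides any directed graph into such regions.

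**Lemma 7.** *Let $\rho\ge\log_2m$ be an integer. From a directed multigraph with at most $m$ edges, one can delete $O(m\log^2m/\rho)$ edges so that every remaining component has diameter at most $2\rho+1$.*

Together these lemmas give a short description of every minimal exact partition, which proves Theorem 2(b) in Appendix A.5. For Theorem 2(c), proved in Appendix A.6, we interleave about $\sqrt m$ branches into one long walk that is the only way to accept a particular string.

## 4 Summary and Discussion

For a fixed target, the final boundary of the algorithm of [10] can have size $|\Omega|^{1-o(1)}$ exactly when the target grows at least cubically. For strongly connected targets of exponential growth, it has this size on every balanced sample. No choice of queries changes these facts.

Lemma 1 also applies to the incremental algorithm of [10] whenever the sample is supplied at the start and no later example enlarges the lattice. For instance, take the target $\{a,b\}^*$, a state bound $N'$, and all strings of length at most $2N'-1$ as the initial sample. Theorem 3 then gives space doubly exponential in $N'$.

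Haussler [5] showed that a boundary set for conjunctive concepts can be exponentially large on an unfavourable set of examples. Hirsh, Mishra and Pitt [6] responded to such examples by avoiding boundary sets altogether. Our lower bounds are superexponential and hold for every query order on a fixed target. Dupont, Miclet and Vidal [4] studied the same lattice and introduced its *border set*, which corresponds to $\mathcal G$. The final $\mathcal G$ is comparatively small. Two cells can be merged without changing the language if the walks into them lead $M$ to the same set of states. A maximal exact partition therefore has at most $2^N$ cells, and the final $\mathcal G$ has at most $2^{Nm}$ members. We know of no earlier asymptotic analysis of $\mathcal S$ for this lattice.

The cost comes from the representation. Angluin [1] identifies the target from a structurally complete sample in polynomial time, and Parekh, Nichitiu and Honavar [11] give an incremental version of her method.

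Besides ball growing, our proofs borrow two ideas about unary automata. Keeping a shortest walk in each residue class follows Chrobak [2]. Separating one length from others by small primes or by two coprime cycles is standard; see [3].

Our bounds do not concern the number of queries, and the upper bounds apply only to the final $\mathcal S$. We do not analyse variants that start from a prefix tree, keep only deterministic automata, or discard partitions with equal languages. The exact exponents for degrees one and two remain open.

## A Appendix

### A.1 The Final Boundary

**Proof of Lemma 1.** We apply the invariance argument of [10, Theorem 5] to an arbitrary exact partition $P$. The invariant is that some member of $\mathcal S$ lies below $P$ and some member of $\mathcal G$ lies above $P$. It holds initially.

After a positive answer $w$, the member of $\mathcal G$ above $P$ accepts $w$ and survives. The member of $\mathcal S$ below $P$ either accepts $w$ or has a minimal accepting generalization that is still below $P$. The resulting partition lies below a member of $\mathcal G$, so it can be dropped only in favour of a finer one. Negative answers are dual.

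At termination all members of both sets accept one language, which is $L$ by the invariant. Hence $\mathcal S$ consists of exact partitions and contains every minimal one. Being an antichain, it contains no others. The argument for $\mathcal G$ is dual. □

### A.2 Assigning Addresses

**Proof of Lemma 4.** Divide each bundle into $d^2$ groups of $n^2$ segments, indexed by pairs $(c,c')\in\{0,\dots,d-1\}^2$. Colour the positions of each segment in group $(c,c')$ alternately $c,c',c,c',\dots$. In every table, each ordered pair of colours then occurs on exactly $n^2$ edges.

In each table, assign the $r^2$ pairs $(i,j)$ bijectively to the edges. Require that, modulo $d$, $i$ is the colour of the tail and $j$ is the colour of the head. The number of assignments is
$$((n^2)!)^{d^2T}\ge(n^2/3)^{Tr^2}.$$

Label a segment position of depth $\ell$ by $(\ell;j,i)$, taking $j$ from its incoming edge and $i$ from its outgoing edge. At the two ends of a segment, use the colour for the missing coordinate. Both coordinates are congruent to the colour, so this is a grid state. By (H1) we obtain a labelling $\phi$. Distinct assignments give distinct labellings.

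The partition $P_\phi$ is exact. Its language lies in $L$ because $A'$ is typed. By (H2) it accepts $L\setminus W$ through the background. It accepts a test string with address $(t,i,j)$ through $\mathrm{in}(t,i)$, the edge of table $t$ assigned $(i,j)$, and $\mathrm{out}(t,j)$.

Now let $P\preceq P_\phi$ be exact, and let $e$ be the edge of table $t$ assigned $(i,j)$. Take a test string with address $(t,i,j)$ that is longer than $m$, and an accepting walk for it in $M_P$. By (H3), $\phi$ maps this walk into $A$. The image is not in the background, so by (F2) it passes through $\mathrm{in}(t,i)$ and $\mathrm{out}(t,j)$. Between these states it takes exactly one optional transition, from some $(\ell-1;\cdot,i)$ to some $(\ell;j,\cdot)$, where $\ell$ is the depth of table $t$. The only edge mapped to such a transition of this bundle is $e$.

The edges just before and after $e$ on the walk are mapped to fixed transitions. By (H1), their ends lie outside the segments. So each end of $e$ shares its $P$-cell with a position outside the segments. Since $e$ was arbitrary, this holds for every segment position.

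Suppose also that $P\preceq P_\psi$, where $\psi$ comes from another assignment. Both labellings are constant on $P$-cells, and they agree outside the segments. Hence $\phi=\psi$. Distinct assignments therefore lie above distinct minimal exact partitions. □

**Proof of Lemma 5.** Let $J$ be the number of paths of length $K$ in $C$. Put
$$d=\lceil\log m\rceil,\qquad n=\left\lfloor \frac1d\sqrt{\frac{\varepsilon m}{JK}}\right\rfloor.$$
Then $r^2=\Theta(m)$, $JKr^2\le\varepsilon m$ and $n^2=m^{1-o(1)}$.

For each transition of $C$, reserve $\lceil m/\sqrt d\,\rceil$ chunks whose cores contain it. For large $m$ the reserves can be taken disjoint. Group the remaining cores into bundles by route, leaving fewer than $r^2$ cores of each route unused. Then
$$(1-2\varepsilon-o(1))m\le Tr^2\le m.$$
This gives $T=O(1)$ and the stated estimate. The automaton $A$ has $O(m/d)$ fixed transitions. Each one between ports can therefore be covered by its own reserved chunk. Label all unused chunks in $C^-$. □

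### A.3 Targets of Degree at Least Three

**Proof of Theorem 2(a).** The upper bound is $|\Omega|\le m^m$.

*A frame exists.* If $k=\infty$, some state $q_*$ has two different loops $\alpha,v$ of equal length. Put $\alpha'=\alpha$ and $v'=v$. Choose nonempty strings $u$ from $q_0$ to $q_*$ and $u'$ from $q_*$ into $F$. Property (F2) follows from $\alpha\ne v$.

Otherwise a path of $M$ meets three cycles $C_1,C,C_3$ in this order. Choose $q_*\in C$ and a loop $\beta$ at $q_*$. Choose $u,\alpha,v$ and $v',\alpha',u'$ satisfying (F1), with $\alpha$ going around $C_1$ and $\alpha'$ going around $C_3$. Arrange that $v'$ begins with $\beta^{|\alpha'|+1}$.

If one $X_i$ were a prefix of another, then $v$ would be a prefix of a power of $\alpha$, and could not leave $C_1$. If one $Z_j$ were a suffix of another, then $v'$ would have period $|\alpha'|$. Its first $|\alpha'|+|\beta|$ letters have period $|\beta|$, so all of $v'$ would have period $|\beta|$. It could then not leave $C$. This proves (F2).

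*The main string.* Fix $\varepsilon>0$ and $h>\max_\tau|Y_\tau|$. Let every string of length $h$ be a bridge. Let the ports be the in-states, out-states, grid states, and interior states of the paths spelling $Y'_\tau$ and $Y''_\tau$.

Let $\beta$ be a loop at $q_*$ that uses every transition of $C$. Choose $K\ge|\beta|$ with $K/(h+K+2)>1-\varepsilon$. Put into the sample a string $X_1\beta^pZ_1$ of length $m-m^{7/8}+O(1)$. Cut its factor $\beta^p$ into chunks, omitting the first letter, the last $h+1$ letters and a bounded remainder. Every chunk is good, and every core contains every transition of $C$. Apply Lemma 5.

*The extension.* Form $A'$ by adding the hub and two kinds of *shortcut*. From $\iota$, add a path spelling $u\alpha$ to each point of the entrance cycle where a $v$-path starts. From each point of the exit cycle where a $v'$-path ends, add a path spelling $\alpha'u'$ to the appropriate $f_q$. A walk that uses a shortcut reads an $X_i$ or a $Z_j$ with odd index.

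Any string $X_{2i+1}\beta^{p'}Z_1$ with $p'\ge h+2$ can be labelled as follows.

1. Take a shortcut, go along the entrance cycle, and follow a $v$-path.
2. Step to $C^-$ and wait there.
3. On the last $h+1$ letters of $\beta^{p'}$, cross a bridge and step to an out-state.
4. Follow a $v'$-path and a shortcut.

By choosing the shortcuts we may prescribe both the $v$-path and the $v'$-path. Label the main string in this way, with the chunk labellings of Lemma 5 inserted into step 2.

Put $D=\lceil\sqrt{Tr}\,\rceil$. Add the strings $X_{2i+1}\beta^{p'}Z_1$ for $0\le i<D\le p'<2D$. There are at least $Tr$ of them, so they can cover all $v$-paths and $v'$-paths. Add $X_{2Tr}\beta^DZ_{2Tr}$, labelled through the hub in the same manner, to cover both cycles and the paths spelling $u$ and $u'$. All these strings are distinct by (F2). Their total length, excluding the main string, is $O(m^{3/4})$.

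Add $O(1)$ strings of bounded length whose walks cover the background. Finally add a fixed structurally complete set. Label each of its new nonempty strings along a *private path* from $\iota$ to the appropriate $f_q$, added to $A'$ for this purpose. For large $m$ the sample has at most $m$ positions, and (H1) and (H2) hold.

*Checking (H3).* An accepting walk on a test string longer than $m$ lies neither in the background nor on a private path. It reads some $X_i$ before its first in-state and some $Z_j$ after its last out-state. By (F2), these are the prefix and suffix that define the test string. Their indices are even, so no shortcut is used. The part between them has length less than $h$, so the hub is not used either.

Lemmas 4 and 5 give $s_L(m)\ge m^{(1-2\varepsilon-o(1))m}$. Since $\varepsilon$ is arbitrary, the result follows. □

### A.4 Balanced Samples

**Proof of Theorem 3.** Here $C=Q$, and we take $q_*=q_0$. Fix $0<\varepsilon<c/2$, two different loops $\alpha_0,\beta_0$ at $q_0$ of equal length, and a nonempty string $u'\in L$. For $1\le\nu\le V=\lceil4/\varepsilon\rceil$ consider the frame
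$$u=\alpha_0,\qquad \alpha=\alpha'=\alpha_0^\nu\beta_0,\qquad v=v'=\beta_0^{\nu+1}.$$
For this frame, let the bridges be the strings of length $h$ that are not factors of any $X_iY_\tau Z_j$.

*For a suitable $h$, each string of length $h$ fails to be a bridge for at most two values of $\nu$.* Consider the two-sided infinite repetition of $\alpha_0^\nu\beta_0$. The density of letters that differ from the letter $|\alpha_0|$ places later is a positive constant divided by $\nu+1$. So these $V$ periodic strings are not shifts of one another. For all sufficiently large $h'$, no two of them have a common factor of length $h'$.

Let $D$ bound $|u|$, $|u'|$ and $|vY_\tau v|$ in all $V$ frames. Take such an $h'\ge D$, and put $h=2D+3h'$. From a factor of $X_iY_\tau Z_j$ of length $h$, remove $D$ letters at each end, and cut the rest into thirds. The block $vY_\tau v$ cannot meet both the first and the last third. One of these two thirds is thus a factor of a power of $\alpha_0^\nu\beta_0$. Each third has this property for at most one $\nu$, which proves the claim.

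*Choosing the chunks.* Choose $K$ with $(h+2)/(h+K+2)\le\varepsilon/4$. Cut each sample string, after its first letter, into as many chunks as possible. By the claim, for some $\nu$ at most a fraction $2/V\le\varepsilon/2$ of the chunks are not good. Use this frame, and set aside the last good chunk of each string that has one.

The sample strings are distinct, so there are $O(m/\log m)$ of them. For large $m$, the cores of the remaining good chunks therefore contain at least $(1-\varepsilon)m$ edges. Each transition occurs at least $cm/2$ times in these cores, and hence in at least $cm/(2K)$ of them. Apply Lemma 5, with every state of $A$ as a port.

*The labelling.* Form $A'$ by adding the hub. On a string with a good chunk, step from $\iota$ to $C^-$, follow the chunk labellings of Lemma 5, and otherwise wait in $C^-$. On the chunk set aside, cross to $C^+$. Stay there until the last letter, and then step to the appropriate $f_q$. Give every other nonempty string a private path from $\iota$ to the appropriate $f_q$.

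Condition (H1) holds. Lemma 5 covers all fixed transitions, and the balance conditions cover all accepting states, so (H2) holds. A test string contains no bridge, so its accepting walks avoid the hub. Without the hub, $\iota$ has no incoming transition and $f_q$ has no outgoing transition. An accepting walk that uses a private path is therefore just that path, and has length less than $m$. This gives (H3).

Lemmas 4 and 5 give at least $m^{(1-2\varepsilon-o(1))m}$ minimal exact partitions. All estimates are uniform over $c$-balanced samples, and $\varepsilon$ may be arbitrarily small. □

### A.5 Targets of Degree One or Two

**Proof of Lemma 6.** Let $\Gamma$ be the component of $M_P$ containing $X$. Every cell lies on an accepting walk. Consequently, two walks in $\Gamma$ with the same length and the same first cell have the same label. Otherwise we could extend them to closed walks, take powers of equal length, and conclude that $L$ grows exponentially. The same holds for walks with the same last cell.

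Thus the walks in $\Gamma$ that end at a cell $y$ spell suffixes of one left-infinite string $\omega_y$. If a walk in $\Gamma$ from $x$ to $y$ spells $w$, then $\omega_xw=\omega_y$.

*One side of each walk is almost periodic.* Consider an accepting walk that meets $X$. Let $x$ and $y$ be its first and last cells in $\Gamma$. Write its label as $pwq$, where $w$ is read from $x$ to $y$.

Let $\theta$ be the label of a nonempty closed walk at $x$, and let $t=|\theta|$. Then $w$ is a prefix of $\theta\theta\cdots$. Align the two-sided repetition of $\theta$ with $w$ accordingly. Write $p=p_1p_2$ and $q=q_2q_1$, where $p_2wq_2$ is the longest extension of $w$ that agrees with this repetition. We claim that $|p_1|\le N$ or $|q_1|\le N$.

Suppose not. The string $\mu=p_2\theta^jwq_2$ has period $t$, and $p_1\mu q_1\in L$ for every $j$. The run of $M$ on this string meets a cycle $C_1$ before the last letter of $p_1$. It also meets a cycle $C_3$ after the first letter of $q_1$. For large $j$, it reads $t+N$ consecutive letters of $\mu$ within one cycle $C_2$.

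Let $\sigma_0$ be the last letter of $p_1$, and write $\mu=\sigma_1\sigma_2\cdots$. If $C_1=C_2$, then $\sigma_0\cdots\sigma_{t+N}$ is read within this cycle and has a period $c\le N$. Hence
$$\sigma_0=\sigma_c=\sigma_{c+t}=\sigma_t,$$
which contradicts the maximality of $p_2$. Symmetrically, $C_2\ne C_3$. The run thus meets three cycles, contrary to $k\le2$. This proves the claim.

*Few walks suffice.* Consider the case $|p_1|\le N$. There are $O(1)$ possibilities for $p_1$. The cell $y$ is accepting or is the tail of an edge leaving $\Gamma$. In either case it is the last cell in $\Gamma$ on some branch, so there are at most $R$ possibilities for $y$.

Call a walk a *$(p_1,y)$-walk* if it goes from the start cell to $y$, meets $X$, and reaches its first cell $x'$ in $\Gamma$ by reading $p_1$ followed by a suffix of $\omega_{x'}$. The part of our accepting walk up to $y$ is such a walk. The label of a $(p_1,y)$-walk is $p_1$ followed by a suffix of $\omega_y$, so it is determined by its length. Replacing a subwalk between two cells of $X$ by another with the same ends gives another $(p_1,y)$-walk.

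Let $g\le2\gamma$ be the length of a shortest nonempty closed walk at the first cell of $X$ that the walk visits. Classify $(p_1,y)$-walks by $p_1$, $y$, $g$ and their length modulo $g$. There are $O(R\gamma^2)$ classes.

A shortest walk in a class visits $X$ at most $g(\gamma+1)$ times. Otherwise it contains $g$ consecutive subwalks between cells of $X$, each longer than $\gamma$. Each can be shortened by a positive amount. By the pigeonhole principle, some nonempty subset of these amounts sums to zero modulo $g$. Making those replacements gives a shorter walk in the same class, a contradiction.

From each class retain a shortest walk, together with a closed walk of length $g$ at its first cell in $X$. Repeating the closed walk reproduces every length, and hence every label, in the class. The retained walks meet $O(R\gamma^4)$ cells of $X$ in total. After $y$, the original accepting walk does not meet $\Gamma$ again.

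The case $|q_1|\le N$ is the mirror image, using walks from $x$ to accepting cells. Thus all of $L$ is accepted by walks that avoid all but $O(R\gamma^4)$ cells of $X$. Splitting an avoided cell preserves these walks. By minimality of $P$, every avoided cell is a singleton. □

**Proof of Lemma 7.** Suppose a current component has $E$ edges and contains vertices $x,y$ with the distance from $x$ to $y$ greater than $2\rho+1$. Let $E_i$ be the set of its edges whose tails are within distance $i$ from $x$. Let $E'_i$ be the set of its edges whose heads are within distance $i$ to $y$. The sets $E_\rho$ and $E'_\rho$ are disjoint, so by symmetry assume $|E_\rho|\le E/2$.

Since $|E_0|\ge1$, some $1\le i\le\rho$ satisfies $|E_i|\le m^{1/\rho}|E_{i-1}|$. Delete the edges of the component that leave the ball of radius $i$ about $x$. They lie in $E_i\setminus E_{i-1}$, so we can pay for them by charging $m^{1/\rho}-1=O(\log m/\rho)$ to each edge of $E_i$.

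Afterwards, any component containing a charged edge has at most $E/2$ edges. Repeat until all diameters are at most $2\rho+1$. Each edge is charged $O(\log m)$ times. □

**Proof of Theorem 2(b).** For any $n$, the sample has $O(n^k)$ strings of length at most $n$ and at most $m/n$ longer strings. Hence $|S^+|\le R$ for some $R=\Theta(m^{k/(k+1)})$. Put $\rho=\lceil(m/R)^{1/5}\rceil$.

Given a minimal exact partition $P$, delete from $M_P$ the edges that leave the root of the MCA, and then apply Lemma 7. The deletions break the MCA into at most
$$U=O(R+m\log^2m/\rho)$$
paths, which we call *pieces*. Call the remaining components of $M_P$ *clusters*, and order them topologically. Along a piece the cluster number never decreases. By Lemma 6, each cluster contains at most $H=O(R\rho^4)$ cells that are not singletons. For a cluster with one cell this is trivial.

The partition $P$ is determined by the following data.

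1. The set of deleted edges, with at most $2^m$ choices.
2. The numbers $n_1,n_2,\dots$ of positions in the successive clusters, with at most $2^m$ choices.
3. The number of positions that cluster $i$ takes from each piece, with at most $\binom{U+n_i}{n_i}\le(3(U+n_i)/n_i)^{n_i}$ choices.
4. The partition within cluster $i$, with at most $(2\min(n_i,H))^{n_i}$ choices.

The last two bounds have product at most $(6(U+H))^{n_i}$. Therefore
$$s_L(m)\le(24(U+H))^m,\qquad U+H=O(R^{1/5}m^{4/5}\log^2m).$$
The exponent of $m$ in $R^{1/5}m^{4/5}$ is $9/10$ for $k=1$ and $14/15$ for $k=2$. □

### A.6 Arbitrary Infinite Targets

**Proof of Theorem 2(c).** Choose nonempty strings with $u\beta^*z\subseteq L$, and put $b=|\beta|$. Let $R$ be a multiple of $2b$ with $R\sim\sqrt m/\log m$. Let $J$ be the largest multiple of $b$ with $2RJ\le m-m/\log m$. Put into the sample
$$w_0=u\beta^{4R+1}z,\qquad w_i=u\beta^{2J/b+i}z\quad(1\le i\le R).$$

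*Interleaving the branches.* Number the edges of each $\beta$-part from 1. The *phase* of an edge is its number modulo $b$. For $i\ge1$, mark the edges of $w_i$ numbered $i+2j$, where $0\le j<J$. The marked edges with a given $j$ form *round* $j$. No two marked edges share a position.

List the marked edges round by round. In each round, put those with $i\le R/2$ first. Require the $p$th edge in the list to have phase $p$ modulo $b$. Each half of a round has $R/(2b)$ edges of each phase, so the number of lists is
$$\big((R/(2b))!\big)^{2bJ}\ge(R/(6b))^{RJ}=m^{(1/4-o(1))m}.$$

Given a list, merge the head of each marked edge with the tail of the next. Merge the tail of the first with the position of $w_0$ after $u\beta^{2R}$. Merge the head of the last with the position of $w_0$ after $u\beta^{2R+1}$. The merges respect phases, so these branches accept only strings in $u\beta^*z$.

The *main walk* follows the prefix $u\beta^{2R}$ of $w_0$, then the list, and then the suffix $\beta^{2R}z$ of $w_0$. It spells
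$$w^*=u\beta^nz,\qquad n=4R+RJ/b.$$
The other edges of these branches form detours of four kinds. For large $m$, each is strictly shorter than the part of the main walk that it bypasses.

- An initial part of $w_i$ has length $|u|+i-1<|u|+2Rb$.
- A single edge between consecutive marked edges of $w_i$ bypasses at least $R/2\ge2$ edges.
- The middle copy of $\beta$ in $w_0$ bypasses $RJ>b$ edges.
- A final part of $w_i$ has length $i(b-1)+2+|z|<2Rb+|z|$.

So within these branches the main walk is the only accepting walk for $w^*$.

*Accepting the rest of $L$.* We add further branches that share only the root with the others. They are merged in a way that does not depend on the list.

Take the primes up to $O(\log n)$, with product greater than $n$. For each such prime $p$ and each $0\le e<p$ with $e\not\equiv n\pmod p$, fold one branch into an automaton for $u\beta^e(\beta^p)^*z$. These automata accept $u\beta^tz$ for all $t<n$, and they reject $w^*$.

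Next put $p=\lfloor\sqrt n\rfloor$. The largest integer that is not a sum of $p$'s and $(p+1)$'s is $p^2-p-1$. With $e=n-(p^2-p-1)=O(\sqrt n)$, fold one branch into an automaton for $u\beta^e(\beta^p+\beta^{p+1})^*z$. It accepts $u\beta^tz$ for all $t>n$ and rejects $w^*$.

To keep these $O(\log^2m)$ strings distinct, give each the least suitable exponent of $\beta$ above all exponents used so far. Their total length is $O(\sqrt m\log^3m)$.

Finally, fold a fixed set of branches onto a deterministic automaton for $L\setminus u\beta^*z$ that has no transition into its start state. Add a fixed structurally complete set, leaving its new branches unmerged. For large $m$ the sample has at most $m$ positions.

Each list now gives an exact partition in which $w^*$ has only one accepting walk. Any exact refinement must preserve that walk, so it must contain all the merges made for the list. Among the branches $w_0,\dots,w_R$, the merged pairs are exactly the cells that are not singletons, and they determine the list. Partitions from two different lists therefore have no common exact refinement. Lemma 1 gives $s_L(m)\ge m^{(1/4-o(1))m}$. □
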